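# Worst-Case Classical Simulation of Two-Dimensional Quantum Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum convolutional neural networks (QCNNs) avoid barren plateaus, which has made them a leading candidate for quantum advantage in machine learning. Existing guarantees of classical simulability concern one-dimensional networks or randomly chosen parameters. They leave open the trained two-dimensional networks proposed for images and topological phases, where contraction costs $2^{O(\sqrt n)}$ on $n$ qubits. In this work we give a deterministic classical algorithm that estimates the output of every two-dimensional QCNN to additive error $\varepsilon$ in time $(n/\varepsilon)^{O(\log n)}$. The gates are arbitrary, and neither randomness nor noise is assumed. The input may be prepared by any shallow local circuit or any two-dimensional multiscale entanglement renormalization ansatz (MERA), so topologically ordered data are included. Training and inference on such data therefore admit at most a quasi-polynomial quantum speedup. The proof introduces a tensor renormalization scheme with a worst-case error bound, which also estimates the fidelity between two-dimensional MERA states.

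## I. Introduction

Convolutional neural networks owe much of their success on images to a simple design [1]. Local filters are applied across a two-dimensional grid, pooling lowers the resolution, and the two steps are repeated until a few features remain. The quantum convolutional neural network of Cong, Choi and Lukin [2] and the hierarchical classifier of Grant et al. [3] transfer this design to qubits. They have been proposed for classifying classical data, recognizing phases of matter and optimizing error correction.

Many quantum neural networks cannot be trained at scale because their gradients vanish exponentially, a phenomenon known as a barren plateau [4]. Pesah et al. [5] proved that QCNNs escape it under mild conditions on the input. Their motivation was that trainability is a precondition for a quantum speedup. Whether the architecture delivers such a speedup was left open.

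There is now evidence of two kinds against it. First, a randomly initialized QCNN depends essentially only on low-weight Pauli operators, and can be simulated on average over its parameters [6–8]. Numerical experiments suggest that this persists during training on common benchmarks [7], but there is no guarantee for individual trained circuits [9]. Truncation by weight cannot supply one in general, since a QCNN can measure the parity of all its inputs. Second, a one-dimensional QCNN on a product state is a tensor network of logarithmic treewidth and can be contracted exactly [10].

Neither argument covers a trained network in two dimensions. This is the natural geometry for images and for topological order, and it is where an advantage has been anticipated [2, 11, 12]. The light cone of the output contains all $n$ qubits, and a cut through the middle crosses of order $\sqrt n$ wires. Exact evaluation is #P-hard, because pooling can compute the AND of all outcomes of a constant-depth circuit [13, 14]. To our knowledge the best worst-case algorithm, even for constant additive error, has been contraction in time $2^{O(\sqrt n)}$.

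The closest rigorous results concern constant-depth circuits. Bravyi, Gosset and Movassagh [14] estimate mean values of product observables for such circuits in two dimensions in polynomial time. Output probabilities in more general geometries were estimated first in quasi-polynomial time [15, 16] and recently in polynomial time [17]. These algorithms need every qubit to have a small light cone, whereas the gates of a QCNN act at every length scale up to the size of the lattice.

Here we show that two-dimensional QCNNs can be simulated in quasi-polynomial time at every point of their landscape. We assume only that (1) each layer is shallow and local on the lattice of surviving qubits, and (2) the input has a preparation circuit with the same property. Consequently, any polynomial-time procedure that trains and uses such a network can be reproduced classically in time $n^{O(\log n)}$. Intuitively, only $O(\log n)$ wires need to be severed to disconnect the outputs of a large region from its inputs. We show that this makes the boundary of the region compressible in a state-dependent norm, and that the norm can be computed along with the compression.

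Section II defines the networks and their inputs. Section III describes the method and states Theorem 1 and its corollaries. Section IV discusses the scope of the result. The proofs are in the Appendices.

## II. Theoretical Framework

### A. The QCNN architecture

Let $N=2^L$ with $L\ge1$, and place $n=N^2$ qubits on a square lattice. After $j$ pooling layers the surviving qubits occupy a sublattice of spacing $2^j$. A convolutional layer is a constant-depth circuit of local gates on this sublattice. A pooling layer maps each $2\times2$ block of survivors to one site. After the last pooling layer, an observable $O$ with $\|O\|_\infty\le1$ is measured on the $O(1)$ remaining qubits.

We allow every gate to be an arbitrary quantum channel. This covers pooling by discarding qubits, pooling by measurements that control nearby gates, and local noise. Parameters may be shared among gates in any way.

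### B. Cost function and input states

As in Ref. [5], the cost is

$$C(\boldsymbol\theta)=\sum_\alpha c_\alpha \operatorname{Tr}[\rho^\alpha_{\rm out}(\boldsymbol\theta)\,O], \tag{1}$$

where $\alpha$ runs over $\operatorname{poly}(n)$ training states and $\sum_\alpha|c_\alpha|\le1$.

We call an input *admissible* if it is given by a constant-depth circuit of local channels, applied to either a product state or a two-dimensional MERA [18] of constant bond dimension. The first case includes pixelwise encodings of images and shallow entangling feature maps. The second includes the toric code and the string-net ground states [19], subject to arbitrary local coherent or incoherent errors.

### C. Multiscale circuits

One definition covers both the preparation and the network. Distances are measured in the maximum norm throughout.

A *$(q,d)$-multiscale circuit* is a sequence of layers $s=1,2,\dots$. Each layer is a tensor product of channels, called gates, with positions in $[0,N)^2$. Gates may prepare or discard qubits. The first layer has no inputs, the outputs of each layer are the inputs of the next, and the last layer outputs one qubit in a state $\rho_{\rm out}$. Idle qubits pass through identity gates. Layer $s$ has a *scale* $j_s\in\{0,\dots,L\}$, and the following hold for positive integers $q$ and $d$.

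- **(M1)** Each scale is used by at most $d$ layers.
- **(M2)** A qubit entering a gate of layer $s$ comes from a gate at distance at most $d\,2^{j_s}$.
- **(M3)** At most $q$ qubits enter the gates of layer $s$ in any half-open square of side $2^{j_s}$.

A MERA runs through the scales $L,\dots,0$, a shallow circuit stays at scale $0$, and a QCNN runs through $0,\dots,L$. A final gate can perform the measurement $\{(\mathbb 1\pm O)/2\}$ and record its outcome in one qubit. A QCNN with an admissible input is therefore a multiscale circuit with $q,d=O(1)$. Periodic boundaries are included by folding the torus onto a square. We assume that the gates are given as matrices whose entries can be read to any requested precision.

### D. Dominated channels

We write $\Phi\preceq\Psi$ if $\Psi-\Phi$ is completely positive. On completely positive maps, this order is preserved by composition and tensor products. For a state $\nu$, let $\mathcal R_\nu(\rho)=\operatorname{Tr}[\rho]\,\nu$ be the channel that replaces its input by $\nu$.

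The one-qubit channel $\mathcal D=\mathcal R_{\mathbb 1/2}$ is the average of the four Pauli conjugations. Hence, with $\mathcal N_\eta=(1-\eta)\,\mathrm{id}+\eta\mathcal D$,

$$\mathrm{id}\preceq4\mathcal D,\qquad \eta\mathcal D\preceq\mathcal N_\eta\preceq4\mathcal D. \tag{2}$$

For a state $\omega$ we write $\omega(X)=\operatorname{Tr}[\omega X]$. If $\omega$ is faithful (of full rank), the operators form a Hilbert space $L^2(\omega)$ with inner product $\omega(X^\dagger X')$ and norm $\|X\|_\omega\le\|X\|_\infty$. Note that $L^2(\omega\otimes\omega')=L^2(\omega)\otimes L^2(\omega')$.

## III. Main results

We first describe the renormalization method and the proposition on which it rests. We then state the simulation theorem and its consequences.

### A. Shielded renormalization

The first step is to draw the circuit in a plane so that all information flows upward. A gate of layer $s$ at position $(u,v)$ is drawn at

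$$(x,t)=\Big(u,\ v+4d\sum_{i\le s}2^{j_i}\Big).$$

Each qubit entering layer $s$ is drawn as a straight segment, called a *wire of scale $j_s$*. By (M2), a wire of scale $j$ satisfies

$$|\Delta x|\le d\,2^j,\qquad 3d\,2^j\le\Delta t\le5d\,2^j. \tag{3}$$

Next, enclose all gates in a square standing on a corner, with diagonal $2^{L'}$ and $L'=L+O(\log 2d)$. Extend the output qubit as a vertical wire until it leaves this square, and subdivide the square dyadically. The squares with diagonal $2^\ell$, for $0\le\ell\le L'$, are the *tiles of order $\ell$*.

By (3), wires enter a tile $B$ through its two lower sides and leave through its two upper sides. Its contents thus define a channel $\Phi_B$, whose adjoint we denote by $T_B$. We write $V_f$ for the space of operators on the wires crossing a side $f$.

Finally, for $0<\varepsilon<1$ and a sufficiently large absolute integer $C_0$, set

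$$\Gamma=C_0\,qd^5(L+1),\qquad \eta=\frac{\varepsilon}{C_0\,qd^2n},\qquad K=\eta^{-\Gamma}. \tag{4}$$

We insert $\mathcal N_\eta$ on a wire immediately before it enters a gate and immediately before it crosses a side of order $0$. This changes $\rho_{\rm out}$ by at most $\varepsilon/2$ in trace norm (Appendix 2). The algorithm adds this noise itself, in order to keep its linear algebra well conditioned. From now on $\Phi_B$ includes it.

**Proposition 1.** *For every tile $B$ with upper sides $g,g'$ there is a faithful product state $\nu=\nu_g\otimes\nu_{g'}$ with the following properties.*

*(a) Shielding:* $K^{-1}\mathcal R_\nu\preceq\Phi_B\preceq K\mathcal R_\nu$.

*(b) Compression: Let $f,f'$ be the lower sides of $B$, in either order, with arbitrary faithful states $\omega,\omega'$. Let $m\ge1$ and $k\ge2^{20m\Gamma}$ be integers. There is a subspace $S\subseteq V_f$ of dimension at most $mk$ such that, for all $Z,Z'\in V_g\otimes V_{g'}$,*

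$$\min_{X\in S\otimes V_{f'}}\big\|T_B(Z^\dagger Z')-X\big\|_{\omega\otimes\omega'}\le K\,k^{-m/4}\,\|Z\|_\nu\|Z'\|_\nu. \tag{5}$$

The dimension of $V_f$ can be exponential in $\sqrt n$. Part (b) says that a much smaller subspace suffices. Moreover, by taking $m$ large, the error can be made a high inverse power of the dimension retained.

The algorithm stores, for each tile, the action of $T_B$ on products $Z^\dagger Z'$ of retained operators. It merges four tiles into one and truncates the sides of the result. Storing products is what makes this possible, because they determine the Gram matrices needed for the next truncation. Each merge amplifies errors by a fixed power of $k$. There are only $L'$ rounds of merging, so $m=O(L')$ in (5) compensates for all of them.

Several ingredients have precedents. Merging and truncating is the scheme of tensor renormalization [20], and rigorous versions are known for one-dimensional ground states [21]. Treating a spatial direction as time is used in Ref. [22]. Multiplying weak approximations across many slices appears in the work of Coble and Coudron [15] and in low-rank approximation for elliptic equations [23].

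### B. Simulability of the QCNN

**Theorem 1.** *There is a deterministic classical algorithm that, given a $(q,d)$-multiscale circuit, a one-qubit observable $O$ with $\|O\|_\infty\le1$, and $0<\varepsilon<1$, computes $\operatorname{Tr}[\rho_{\rm out}O]$ to additive error $\varepsilon$ in time*

$$(qdn/\varepsilon)^{O(qd^5\log n)}.$$

The running time remains quasi-polynomial when the depth of the convolutions and the number of qubits per site are polylogarithmic. For the standard architecture we obtain the following.

**Corollary 1.** *For two-dimensional QCNNs with admissible inputs, each of the following can be done classically in time $(n/\varepsilon)^{O(\log n)}$.*

*(a) Computing $C(\boldsymbol\theta)$ to error $\varepsilon$, for any $\boldsymbol\theta$.*

*(b) Computing $\partial_\mu C(\boldsymbol\theta)$ to error $\varepsilon$, when $\theta_\mu$ enters through $\operatorname{poly}(n)$ rotations $e^{-i\theta_\mu H}$ with $\|H\|_\infty\le1$.*

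*(c) Sampling, to total variation distance $\varepsilon$, the output of any polynomial-time classical procedure that adaptively chooses such networks and inputs, runs them, and reads their output registers.*

Part (c) places no restriction on the loss, the initialization or the optimizer. In particular, it applies to warm starts and to networks designed by hand, which average-case arguments do not reach. Whenever quantum training succeeds, its classical simulation succeeds with nearly the same probability.

The gradients guaranteed by Ref. [5] are of inverse-polynomial size, so training calls for inverse-polynomial accuracy. At that accuracy, the general average-case bound of Ref. [8] is also quasi-polynomial.

### C. Simulability from measured data

For shallow inputs, the preparation circuit need not be known. It can first be learned with the algorithm of Landau and Liu [24].

**Corollary 2.** *Let $|\psi\rangle$ be an unknown state prepared from $|0\rangle^{\otimes n}$ by a constant-depth circuit of nearest-neighbor unitaries on the square lattice. From $\operatorname{poly}(n,1/\varepsilon)$ copies one can produce, with probability at least $0.99$, a classical record from which the output of every two-dimensional QCNN on $|\psi\rangle$ can be computed to error $\varepsilon$ in time $(n/\varepsilon)^{O(\log n)}$.*

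The measurements are made once, before the network is chosen. For this class of data, the corollary gives a worst-case, quasi-polynomial version of the measurement-assisted simulation studied in Refs. [6, 7].

### D. MERA fidelities and higher dimensions

**Corollary 3.** *(a) The fidelity $|\langle\psi|\phi\rangle|^2$ of two-dimensional MERA states of constant bond dimension can be computed to error $\varepsilon$ in time $(n/\varepsilon)^{O(\log n)}$.*

*(b) For fixed $D\ge3$, the output of a $D$-dimensional QCNN on $N^D$ qubits, with a shallow or MERA input, can be computed to error $\varepsilon$ in time $\exp[O(N^{D-2}\log N\log(N/\varepsilon))]$.*

Part (a) was known in one dimension, where exact contraction is efficient [25]. In part (b), direct contraction costs $\exp[O(N^{D-1})]$.

## IV. Discussion

Pooling leaves only a bounded number of qubits per block at each length scale. Pesah et al. used the resulting logarithmic depth to show that gradients are not exponentially small. We have shown that the same structure limits the computational power of the two-dimensional network for all values of its parameters. On locally encoded images and on MERA data, including noisy topological states, an exponential speedup is impossible.

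The hypotheses indicate where a larger speedup could still be found. The input could come from a deep circuit or a long evolution. The gates could be geometrically nonlocal. The pooled measurement outcomes could be processed globally, as in branching QCNNs [26], which violates (M3).

Two questions remain open. The first is whether the running time can be made polynomial. Our constants are large, and we make no claim that the algorithm is practical. The second is whether a quasi-polynomial algorithm exists in three dimensions. There the boundaries of a region meet along edges, and shielding requires severing of order $N$ wires.

## Appendix 1: Preliminaries

**Lemma 1.** *Let $T$ be the adjoint of a channel $\Phi\preceq\kappa\mathcal R_\nu$, with $\nu$ faithful. Then:*

*(i)* $\|T(Z^\dagger Z')\|_\infty\le\kappa\|Z\|_\nu\|Z'\|_\nu$.

*(ii)* $\|T(X)\|_\infty^2\le\kappa\min\{\nu(X^\dagger X),\nu(XX^\dagger)\}$.

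*(iii)* $\sum_iT(e_i)T(e_i)^\dagger\le\kappa\mathbb 1$ *for any orthonormal basis $(e_i)$ of $L^2(\nu)$.*

*Proof.* Write $T(X)=J^\dagger(X\otimes\mathbb 1)J$ with $J$ an isometry. Domination gives

$$\|(Z\otimes\mathbb 1)J\|_\infty^2=\|T(Z^\dagger Z)\|_\infty\le\kappa\|Z\|_\nu^2.$$

This implies (i). It also implies (ii), since $T(X^\dagger)=T(X)^\dagger$.

For (iii), the block matrix $[e_i^\dagger e_j]$ is positive semidefinite. Complete positivity of $\kappa\nu(\cdot)\mathbb 1-T$ therefore gives $[T(e_i^\dagger e_j)]\le\kappa[\delta_{ij}\mathbb 1]$. For any vectors $\xi_i$,

$$\Big\|\sum_iT(e_i)\xi_i\Big\|^2\le\Big\|\sum_i(e_i\otimes\mathbb 1)J\xi_i\Big\|^2=\sum_{i,j}\langle\xi_i,T(e_i^\dagger e_j)\xi_j\rangle\le\kappa\sum_i\|\xi_i\|^2.$$

Thus the row operator $(T(e_1),T(e_2),\dots)$ has squared norm at most $\kappa$, which is (iii). ∎

**Lemma 2.** *Let $\Phi_1\preceq\kappa\mathcal R_{\nu_1}$ be followed by $\Phi_2\preceq\kappa\mathcal R_{\nu_2}$, with $\nu_1,\nu_2$ faithful and adjoints $T_1,T_2$. For every faithful state $\omega$ on the input of $\Phi_1$, the map $T_1T_2:L^2(\nu_2)\to L^2(\omega)$ has Hilbert–Schmidt norm at most $\kappa$.*

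*Proof.* Let $(e_i)$ be an orthonormal basis of $L^2(\nu_2)$. By parts (ii) and (iii) of Lemma 1,

$$\sum_i\|T_1T_2e_i\|_\omega^2\le\sum_i\|T_1T_2e_i\|_\infty^2\le\kappa\,\nu_1\Big(\sum_iT_2(e_i)T_2(e_i)^\dagger\Big)\le\kappa^2.\qquad∎$$

## Appendix 2: Proof of Proposition 1

After a small translation of the circuit, no gate lies on any of the finitely many curves used below, and no wire passes through a corner of a tile. Wires may cross one another.

### A. Counting wires

Put $\Lambda=10d^2$. We use two facts.

**(W1)** A directed path made of wires of scale at most $j$ has diameter at most $\Lambda2^j$. Indeed, it meets each layer at most once, so by (M1) and (3) its length is at most $\sum_{i\le j}d\cdot5d\,2^i$.

**(W2)** An axis-parallel square of side $\Lambda2^j$ meets $O(qd^5)$ wires of scale $j$. Indeed, their upper endpoints lie in a square of side $2\Lambda2^j$, so by (M1) and (M3) there are at most $dq(2\Lambda+1)^2$ of them.

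In total there are at most $dqn4^{-j}$ wires of scale $j$, and each crosses $O(d2^j)$ sides of order $0$. The output wire crosses $O(d^2N)$ such sides. Hence we inserted $O(qd^2n)$ copies of $\mathcal N_\eta$. Each changes the output by at most $2\eta$ in trace norm, so the total change is at most $\varepsilon/2$ by (4).

### B. Shielding

A *lens* is a region $\{(x,t):x\in I,\ h_-(x)<t<h_+(x)\}$, where $h_\pm$ are piecewise linear 2-Lipschitz functions on an interval $I$ that agree at its endpoints. It has *aperture* $\lambda\in(0,1]$ if

$$h_+(x)-h_-(x)\ge\lambda\operatorname{dist}(x,\partial I)\quad\text{for all }x\in I.$$

By (3), $t-h(x)$ increases strictly along every wire whenever $h$ is 2-Lipschitz. A wire therefore crosses each boundary at most once, and does so upward. The contents of a lens define a channel from its lower to its upper boundary. Slicing the lens along another such graph factors this channel.

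**Lemma 3.** *Let $\Phi$ be the channel of a lens of aperture $\lambda$.*

*(a) $\Phi\preceq4^{\Gamma/\lambda}\mathcal R_\nu$ for some state $\nu$.*

*(b) If $\lambda=1$ and the upper boundary consists of the upper sides $g,g'$ of a tile, then $K^{-1}\mathcal R_\nu\preceq\Phi\preceq K\mathcal R_\nu$ for a faithful state $\nu=\nu_g\otimes\nu_{g'}$.*

*Proof.* (a) Among the wires that meet the lens, mark the output wire. For each $j$, also mark every wire of scale $j$ that has a point within distance $\Lambda2^j$ of both boundaries.

Suppose a point is this close to both $(x_1,h_-(x_1))$ and $(x_2,h_+(x_2))$. The Lipschitz bound gives $h_+(x_1)-h_-(x_1)\le6\Lambda2^j$, and so $\operatorname{dist}(x_1,\partial I)\le6\Lambda2^j/\lambda$. Such points are therefore covered by $O(1/\lambda)$ squares of side $\Lambda2^j$, placed along the two ends of the lower boundary. Summing (W2) over $j$ shows that at most $\Gamma/(2\lambda)$ wires are marked.

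Every directed path from the lower to the upper boundary contains a marked wire. Either it contains the output wire, or its wire of largest scale is marked by (W1).

Sever each marked wire by inserting $\mathcal D$ on it inside the lens. No output now has an input among its ancestors. Gates that are not ancestors of an output drop out by trace preservation, so the severed channel is $\mathcal R_\nu$ for some $\nu$. Applying $\mathrm{id}\preceq4\mathcal D$ at each insertion proves (a).

(b) In addition, mark every wire of scale $j$ that meets the lens and has a point within $2\Lambda2^j$ of both $g$ and $g'$. Such a point is within $6\Lambda2^j$ of the top corner. By (W2), at most $\Gamma$ wires are marked in all.

Suppose that two directed paths lead from one gate to $g$ and to $g'$. Unless they contain the output wire, (W1) shows that the wire of largest scale in their union is marked. After severing, the outputs on $g$ and on $g'$ therefore have no common ancestor, and $\nu=\nu_g\otimes\nu_{g'}$.

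The part of a wire inside this lens ends either at a gate or on a side of order $0$. In both cases it carries a copy of $\mathcal N_\eta$ just before its end. We sever the wire by replacing that copy with $\mathcal D$. The two-sided bound then follows from (2) and $4\le1/\eta$.

Every output of $\Phi$ has just passed through $\mathcal N_\eta$, so $\Phi(\rho)$ is faithful for any state $\rho$. Since $\Phi(\rho)\le K\nu$, the state $\nu$ is faithful too. ∎

A tile $B$ is a lens with $h_\pm(x)=t_0\pm\operatorname{dist}(x,\partial I)$. Let $I_f$ and $I_{f'}$ be the two halves of $I$, corresponding to its lower sides. Cut the tile along the graph of

$$h_c(x)=h_-(x)+\operatorname{dist}(x,\partial I_f\cup\partial I_{f'}).$$

Below this graph lie two lenses, one on each lower side, which we call *wedges*. Above it lies a lens that we call the *cap*. The cap has aperture $1$, since $h_+(x)-h_c(x)\ge\operatorname{dist}(x,\partial I)$. With $W,W'$ the adjoints of the wedge channels,

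$$T_B=(W\otimes W')\,T_{\rm cap}. \tag{6}$$

Let $\nu$ be the state that Lemma 3(b) gives for the cap. Any channel followed by $\mathcal R_\nu$ again replaces its input by $\nu$. Hence $\Phi_B$ obeys the same two-sided bound as the cap, which proves Proposition 1(a).

### C. Compression

Slice the wedge on $f$ along the graphs

$$h_i(x)=h_-(x)+\frac{i}{2m}\operatorname{dist}(x,\partial I_f),\qquad i=0,\dots,2m.$$

This gives $2m$ lenses of aperture $1/(2m)$, and $W=T_1\cdots T_{2m}$. Apply Lemma 3(a) to slice $i$, and average the resulting state with the maximally mixed state to obtain a faithful state $\nu_i$. The channel of slice $i$ is then dominated by $\kappa\mathcal R_{\nu_i}$, where

$$\kappa=2\cdot4^{2m\Gamma}\le k^{1/4}.$$

Set $\nu_0=\omega$. By Lemma 2, each map

$$A_i=T_{2i-1}T_{2i}:L^2(\nu_{2i})\to L^2(\nu_{2i-2})$$

has Hilbert–Schmidt norm at most $\kappa$. Let $E_i$ be what remains of $A_i$ after its $k$ largest singular values are removed. Then $A_i-E_i$ has rank at most $k$, and $E_i$ has operator norm at most $\kappa/\sqrt k\le k^{-1/4}$. Telescoping gives

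$$W-E_1\cdots E_m=\sum_{i=1}^mE_1\cdots E_{i-1}(A_i-E_i)A_{i+1}\cdots A_m.$$

The right-hand side has rank at most $mk$. Let $S$ be its range.

By (6), $T_B(Z^\dagger Z')=(W\otimes\mathrm{id})(X_0)$ with $X_0=(\mathrm{id}\otimes W')\,T_{\rm cap}(Z^\dagger Z')$. Adjoints of channels contract the operator norm, so Lemma 1(i) gives

$$\|X_0\|_{\nu_{2m}\otimes\omega'}\le\|X_0\|_\infty\le K\|Z\|_\nu\|Z'\|_\nu.$$

The operator $T_B(Z^\dagger Z')$ differs from an element of $S\otimes V_{f'}$ by $(E_1\cdots E_m\otimes\mathrm{id})(X_0)$. The norm of this difference in $L^2(\omega\otimes\omega')$ is at most $k^{-m/4}\|X_0\|_{\nu_{2m}\otimes\omega'}$. This proves (5). ∎

## Appendix 3: Proof of Theorem 1

Let $m$ be an integer to be fixed at the end, and put

$$k=\big\lceil\max\{2^{20m\Gamma},K\}\big\rceil,\qquad r=mk+1.$$

We write $a\lesssim b$ if $a\le k^{O(1)}b$ with an *absolute* exponent, independent of $m,n,q,d$ and $\varepsilon$. In particular $K\lesssim1$ and $r\lesssim1$.

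### A. Reference states

We assign a state $\omega_g$ to each side $g$, by induction on its order. Sides on the lower boundary of the largest tile carry no wires and receive the trivial state. Every other side $g$ is an upper side of a unique tile $B$ of the same order.

- At order $0$, $\omega_g$ is the marginal on $g$ of $\Phi_B$ applied to the maximally mixed state.
- At higher orders, $\omega_g$ is the marginal on $g$ of $\Phi_B(\omega_{f_1}\otimes\cdots\otimes\omega_{f_4})$, where $f_1,\dots,f_4$ are the halves of the lower sides of $B$.

Proposition 1(a) gives $K^{-1}\nu_g\le\omega_g\le K\nu_g$. Thus $\omega_g$ is faithful, and

$$\Phi_B\preceq K^3\,\mathcal R_{\omega_g\otimes\omega_{g'}}. \tag{7}$$

Suppose that $g$ has halves $g_1,g_2$. Apply Proposition 1(a) to each of the four subtiles of $B$ and compose the bounds. This places $\omega_g$ between $K^{-4}$ and $K^4$ times $\nu_{g_1}\otimes\nu_{g_2}$. Hence

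$$K^{-6}\,\omega_{g_1}\otimes\omega_{g_2}\le\omega_g\le K^6\,\omega_{g_1}\otimes\omega_{g_2}. \tag{8}$$

### B. The stored data

A *$\delta$-table of order $\ell$* consists of the following.

1. For each side $f$ of order $\ell$, a list of at most $r$ operators $e_{f,1}=\mathbb 1,e_{f,2},\dots$ in $V_f$. Their Gram matrix in $L^2(\omega_f)$ is within $\delta$ of the identity in operator norm.

2. For each tile $B$ of order $\ell$, an array $Y_B$ such that, for all $a,b$,

$$\Big\|T_B(Z_a^\dagger Z_b)-\sum_cY_B(a,b;c)\,U_c\Big\|_{\omega_f\otimes\omega_{f'}}\le\delta. \tag{9}$$

Here $Z_a$ runs over tensor products of listed operators on the two upper sides, and $U_c$ over those on the two lower sides $f,f'$.

The algorithm stores the arrays. The listed operators are implicit, except on the upper boundary of the largest tile. That boundary is crossed only by the output wire, so $\dim V_f\le4$ for its sides. There we require the list to be a basis of $V_f$ and store it explicitly.

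By (W2), a tile of order $0$ meets at most $\Gamma$ wires. Since $4^\Gamma\le k$, its channel and reference states can be computed directly in time $k^{O(1)}$. The eigenvalues of these states are at least $(\eta/2)^\Gamma\ge k^{-2}$. Gram–Schmidt orthonormalization of the Pauli bases then gives a $0$-table of order $0$.

### C. Merging tiles

**Lemma 4.** *There is an absolute positive integer $c_0$ with the following property. From a $\delta$-table of order $\ell$ with $\delta\le k^{-c_0}$, one can compute a $k^{c_0}(\delta+k^{-m/4})$-table of order $\ell+1$, using $k^{O(1)}$ operations per tile.*

*Proof.* Each of the following three steps is completed for all tiles before the next begins.

**Step 1: Contraction.** Let $B$ have order $\ell+1$. Label its upper half-sides $g_1,\dots,g_4$ and its lower half-sides $f_1,\dots,f_4$ from left to right. With $s_1,\dots,s_4$ the interior sides, its subtiles are as follows.

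| Subtile | Upper sides | Lower sides |
|---|---|---|
| top, $\uparrow$ | $g_2,g_3$ | $s_1,s_2$ |
| left, $\leftarrow$ | $g_1,s_1$ | $f_1,s_3$ |
| right, $\rightarrow$ | $s_2,g_4$ | $s_4,f_4$ |
| bottom, $\downarrow$ | $s_3,s_4$ | $f_2,f_3$ |

Thus

$$T_B=(\mathrm{id}\otimes T_\downarrow\otimes\mathrm{id})(T_\leftarrow\otimes T_\rightarrow)(\mathrm{id}\otimes T_\uparrow\otimes\mathrm{id}).$$

Every listed operator $e$ equals $\mathbb 1^\dagger e$, and $\mathbb 1$ has index $1$. We can therefore apply (9) to the subtiles in turn. This produces the array

$$\begin{aligned}\widehat Y(a,b;c)=\sum_{u_1,\dots,u_4}&Y_\uparrow(a_2a_3,\,b_2b_3;\,u_1u_2)\;Y_\leftarrow(a_11,\,b_1u_1;\,c_1u_3)\\&\times Y_\rightarrow(1a_4,\,u_2b_4;\,u_4c_4)\;Y_\downarrow(11,\,u_3u_4;\,c_2c_3).\end{aligned}$$

Let $\widehat Z_a$ and $\widehat U_c$ be the products of listed operators on the four upper and four lower half-sides. We claim that

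$$\Big\|T_B(\widehat Z_a^\dagger\widehat Z_b)-\sum_c\widehat Y(a,b;c)\,\widehat U_c\Big\|_{\omega_{f_1}\otimes\cdots\otimes\omega_{f_4}}\lesssim\delta. \tag{10}$$

By (7), Lemma 1(i), (9) and near-orthonormality, all entries of the four arrays are $\lesssim1$ in modulus. All sums have $r^{O(1)}$ terms. It therefore suffices to follow a single error from each substitution.

- The error $E$ from the top tile has norm at most $\delta$ in $L^2(\omega_{s_1}\otimes\omega_{s_2})$. It enters $T_\leftarrow\otimes T_\rightarrow$ in the form
$$(e_{g_1,a_1}\otimes\mathbb 1\otimes e_{g_4,a_4})^\dagger(e_{g_1,b_1}\otimes E\otimes e_{g_4,b_4}).$$
By (7) and Lemma 1(i), its image has operator norm $\lesssim\delta$. The remaining map contracts the operator norm.

- The substitutions for the left and right tiles give an error $\lesssim\delta$ in $L^2(\omega_{f_1}\otimes\omega_{s_3}\otimes\omega_{s_4}\otimes\omega_{f_4})$. By (7) and Lemma 1(ii), $T_\downarrow$ has norm at most $K^{3/2}$ from $L^2(\omega_{s_3}\otimes\omega_{s_4})$ to $L^2(\omega_{f_2}\otimes\omega_{f_3})$. Tensoring with identities on Hilbert spaces preserves this norm.

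- The error from the bottom tile is only tensored with listed operators on $f_1$ and $f_4$, whose $L^2$ norms are at most $2$.

This proves (10).

**Step 2: Orthonormalization.** Sides on the lower boundary of the largest tile keep the list $\{\mathbb 1\}$. Any other side $g$ of order $\ell+1$ is an upper side of a tile $B$. Let $\widehat e_a$ be the at most $r^2$ products of listed operators on its halves. By the definition of $\omega_g$, their Gram matrix is

$$G_{ab}=\omega_g(\widehat e_a^{\,\dagger}\widehat e_b)=(\omega_{f_1}\otimes\cdots\otimes\omega_{f_4})\big(T_B(\widehat e_a^{\,\dagger}\widehat e_b\otimes\mathbb 1)\big).$$

The expectation of $\widehat U_c$ in this product state is its inner product with $\mathbb 1$. Up to $O(\delta)$, it equals $1$ when $\widehat U_c=\mathbb 1$ and $0$ otherwise. By (10), the corresponding entry of $\widehat Y$ therefore estimates $G_{ab}$ with error $\lesssim\delta$.

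Let $\widetilde G$ be the Hermitian part of this estimate, with its first diagonal entry reset to $1$. Then $\|\widetilde G-G\|_\infty\lesssim\delta$. By (8), the spectrum of $G$ lies in $[K^{-6}/4,\,4K^6]$. For $c_0$ large enough, $\widetilde G$ is thus positive definite and $\|\widetilde G^{\pm1}\|_\infty\lesssim1$.

Take the Cholesky factorization $\widetilde G=F^\dagger F$ with $F$ upper triangular, and put

$$e'_b=\sum_a\widehat e_a\,(F^{-1})_{ab}.$$

Then $e'_1=\mathbb 1$, and the Gram matrix of the $e'_b$ differs from the identity by $\lesssim\delta$.

Rewrite each $\widehat Y$ in these new lists on all four sides, and call the result $Y'$. Since $\|F^{-1}\|_\infty\lesssim1$, equations (8) and (10) show that $Y'$ satisfies (9) at order $\ell+1$ with error $\lesssim\delta$. It remains to shorten the lists.

**Step 3: Truncation.** Let $f$ be a side whose list has more than $r$ elements. It is not on the upper boundary of the largest tile, so it is a lower side of a unique tile $B$. Reshape $Y'_B$ into a matrix $M$, with rows labeled by the list on $f$ and columns by all other indices.

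Apply Proposition 1(b) with $\omega=\omega_f$ and $\omega'=\omega_{f'}$. The operators $Z_a$ have $\|Z_a\|_\nu\lesssim1$. Hence each operator $\sum_cY'_B(a,b;c)U_c$ lies within distance $\lesssim\delta+k^{-m/4}$ of the same space $S\otimes V_{f'}$.

Let $\Pi_f$ and $\Pi_{f'}$ be the orthogonal projections onto the spans of the two lists. The contraction $\Pi_f\otimes\Pi_{f'}$ fixes each of these operators. They are therefore equally close to $(\Pi_fS)\otimes(\Pi_{f'}V_{f'})$. We have $\dim\Pi_fS\le mk$, the lists are nearly orthonormal, and there are $r^{O(1)}$ pairs $(a,b)$. It follows that $M$ is within Frobenius distance $\lesssim\delta+k^{-m/4}$ of a matrix of rank at most $mk$.

Compute a matrix $Q_f$ with at most $r$ orthonormal columns, such that its first column is $(1,0,\dots,0)^{\mathsf T}$ and its range contains the $mk$ leading left singular vectors of $M$. By the Eckart–Young theorem,

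$$\|(\mathbb 1-Q_fQ_f^\dagger)M\|_{\rm F}\lesssim\delta+k^{-m/4}. \tag{11}$$

Note that the algorithm never needs to know $S$. For sides whose lists are already short enough, take $Q_f=\mathbb 1$.

Define the new lists by $e_{f,b}=\sum_ae'_{f,a}(Q_f)_{ab}$. Each begins with $\mathbb 1$ and has Gram matrix within $\lesssim\delta$ of the identity. Obtain $Y_B$ from $Y'_B$ by substituting these combinations in the upper indices, and applying $Q_f^\dagger\otimes Q_{f'}^\dagger$ to the lower indices.

The substitution multiplies errors by at most $r^{O(1)}$. The errors (11) from the two lower sides add, since they come from commuting orthogonal projections. Hence (9) holds with error $\lesssim\delta+k^{-m/4}$.

All three steps act on arrays with $r^{O(1)}=k^{O(1)}$ entries. ∎

### D. Choice of parameters

The constant $c_0$ does not depend on $m$, so we may set

$$m=4(c_0+1)(L'+1).$$

Starting from $\delta_0=0$, Lemma 4 gives tables with $\delta_{\ell+1}\le k^{c_0}(\delta_\ell+k^{-m/4})$. By induction,

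$$\delta_\ell\le k^{(c_0+1)\ell-m/4}\le k^{-(c_0+1)}\qquad\text{for all }\ell\le L'.$$

In particular, the hypothesis of Lemma 4 holds at every order.

The largest tile has no inputs. Its array therefore gives, to error $\delta_{L'}$, the expectation values of four explicitly known operators $Z_b$ that form a basis on the output qubit. Expand $O=\sum_bo_bZ_b$. Near-orthonormality and $\|O\|_\infty\le1$ give $\sum_b|o_b|\le4$. The resulting estimate has error at most $4\delta_{L'}\le\varepsilon/2$. Adding the effect of the inserted noise gives total error at most $\varepsilon$.

There are $O(4^{L'})\lesssim1$ tiles, so the number of operations is $k^{O(1)}$. The computation consists of array contractions, orthonormalizations with condition number $k^{O(1)}$, and low-rank approximations that need only be optimal up to an additive $k^{-m/4}$. Precision of $O(m\log k)$ bits therefore suffices to absorb all rounding errors into the term $k^{-m/4}$. Finally,

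$$\log k=O\big(\Gamma\,(L'+\log(1/\eta))\big)=O\big(qd^5\log n\,\log(qdn/\varepsilon)\big).$$

This proves Theorem 1. ∎

## Appendix 4: Proofs of the corollaries

### A. Corollary 1

For (a), apply Theorem 1 with $q,d=O(1)$ to each term of (1).

For (b), suppose that $\theta_\mu$ occurs in $p=\operatorname{poly}(n)$ rotations. Differentiating one rotation inserts a commutator, which at most doubles the trace norm. Hence $|\partial_\mu^2C|\le4p^2$. A forward difference with step $\tau=\varepsilon/(4p^2)$ approximates $\partial_\mu C$ to within $\varepsilon/2$. It suffices to evaluate its two terms to error $\varepsilon\tau/4$ using (a).

For (c), suppose that the procedure runs at most $p=\operatorname{poly}(n)$ networks. Each run has $O(1)$ outcomes, and Theorem 1 estimates their probabilities. After clipping and normalizing these estimates, we can sample each run to total variation distance $\varepsilon/p$. This holds for every network the procedure might choose. Coupling the runs one at a time bounds the total distance by $\varepsilon$. ∎

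### B. Corollary 2

We use Theorem 4 of Ref. [24], in the following form. For fixed depth and lattice dimension, there is an algorithm that uses $\operatorname{poly}(n,1/\varepsilon)$ copies of $|\psi\rangle$ and $\operatorname{poly}(n,1/\varepsilon)$ time. With probability at least $0.99$, it outputs a constant-depth circuit with ancillas that prepares $|\psi\rangle$ to trace distance $\varepsilon/4$.

By its construction (Definition 5 and Theorem 2 of Ref. [24]), this circuit can be written with nearest-neighbor gates and one-qubit resets on the same lattice. It therefore defines an admissible input, and we take it as the record. Replacing $|\psi\rangle$ by this input changes the output of every QCNN by at most $\varepsilon/2$. Theorem 1 with error $\varepsilon/2$ completes the proof. ∎

### C. Corollary 3

For (a), write the MERA for $|\psi\rangle$ as a unitary circuit that introduces ancillas in the state $|0\rangle$ at each scale. Prepare $|\phi\rangle$ and run this circuit backward, measuring each ancilla as it is released. At each surviving site, keep one flag qubit recording whether all outcomes so far in its block were $0$. Combine the flags by AND at each pooling step. The result is a multiscale circuit with $q,d=O(1)$, and its final flag is set with probability $|\langle\psi|\phi\rangle|^2$.

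For (b), project the lattice onto two of its coordinates. This gives a multiscale circuit with $d=O(1)$ and $q=O(N^{D-2})$. Theorem 1 then gives the stated running time. ∎
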